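# A short convergence proof for the adaptive generalized conditional gradient method in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebrie and Fukuda showed that every limit point of their adaptive generalized conditional gradient method for convex composite multiobjective optimization is Pareto critical. We prove this theorem from a single elementary lemma. If a limit point were strictly dominated, the step sizes would tend to zero. The line search would then stop backtracking, which freezes the adaptive parameter and keeps the step sizes away from zero. The argument uses neither of the Lipschitz assumptions of the original theorem. When these are restored, the same lemma gives the known $O(1/k)$ rate with the same constant, and lowers the complexity bound for a $\mu$-approximate Pareto critical point from $O(1/\mu^2)$ to $O(1/\mu)$.

**Keywords** Multiobjective optimization · Conditional gradient method · Normalized descent direction · Line search

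## 1 Introduction

Decisions in engineering design, finance, and machine learning often have to balance several conflicting criteria. Multiobjective optimization models such decisions and looks for feasible points at which the criteria cannot all be improved together. Descent methods approach these points without fixing weights for the criteria in advance.

Among them, the *conditional gradient* method of Frank and Wolfe [7] has the advantage of avoiding projections. Assunção, Ferreira, and Prudente carried it over to smooth [1] and composite [2] multiobjective problems, and further step size rules appear in [4,5]. Building on the normalized descent directions of Gabidullina [8], Gebrie and Fukuda [9] introduced the *adaptive generalized conditional gradient method* (**A-GCG**). It solves its subproblems inexactly and scales the search direction by a parameter $\varepsilon_k$, which grows whenever the line search backtracks. Their main theorem [9, Theorem 1] says that all limit points are Pareto critical. It comes after thirteen lemmas, which bound $\varepsilon_k$ from above, bound the Armijo step from below, and derive a quadratic decrease estimate.

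We know of no other proof for **A-GCG**. For related methods, the analyses in [4,5] also rest on explicit decrease estimates. Closer to our approach are the proofs that inspect the last rejected trial step, a classical device [3, Section 2.2]. It is used in [2, Theorem 8] for a multiobjective Armijo rule whose first trial step is always one. The closest work is that of Yagishita [14, Theorem 3.2], who obtains a stationary limit point for the adaptive single-objective method of [10] without Lipschitz assumptions. That proof has four cases, according to whether the adaptive parameter is bounded and whether the step sizes vanish. These last two results allow nonconvex smooth terms, and both rely on nested subsequences and semicontinuity of a gap function.

Our contribution is a proof of [9, Theorem 1] that needs neither the estimates of the first approach nor the cases and nested subsequences of the second. It rests on two observations. First, the acceptance test of **A-GCG** lies between two ordinary Armijo tests. Second, convexity, which is a hypothesis of the theorem, turns a point dominating the limit into a lower bound on the predicted decrease at *every* iteration. The convexity inequality involved is the standard Frank–Wolfe gap bound [11], used in [2,9] for rates. Arguing from a dominating point is also familiar in convex multiobjective optimization (see, e.g., [6]).

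Section 2 states the problem, and Section 3 proves the lemma on the acceptance test. Section 4 recalls the algorithm. Section 5 proves the main theorem and then the quantitative results. No result of [9] is used in the proofs.

## 2 Preliminaries

For $u,v\in\mathbb{R}^m$, we write $u\preceq v$ if $u_i\le v_i$ for all $i$, and $u\prec v$ if $u_i<v_i$ for all $i$. Let $e_m=(1,\dots,1)^\top$. The problem is

$$
\min\ \mathcal V(x):=\big(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x)\big)\quad\text{s.t. } x\in\Omega, \tag{1}
$$

where $\Omega\subset\mathbb{R}^n$ is nonempty, compact, and convex, with diameter $D$. We write $\mathcal V_i=f_i+g_i$. The following hypotheses are those of [9] with both Lipschitz conditions removed.

**Assumption 1** For $i=1,\dots,m$:

**(A1)** $f_i\colon\mathbb{R}^n\to\mathbb{R}$ is convex and continuously differentiable.

**(A2)** $g_i\colon\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is convex, lower semicontinuous, and finite on $\Omega$.

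For $x,y\in\Omega$, let

$$
\psi(x,y):=\max_i\{\langle\nabla f_i(x),y-x\rangle+g_i(y)-g_i(x)\},\qquad \theta(x):=\min_{y\in\Omega}\psi(x,y).
$$

The minimum is attained by lower semicontinuity, and $\theta(x)\le\psi(x,x)=0$. Convexity of the $f_i$ gives

$$
\theta(x)\le\max_i\{\mathcal V_i(y)-\mathcal V_i(x)\}\quad\text{for all }x,y\in\Omega. \tag{2}
$$

A point $x\in\Omega$ is *weakly Pareto optimal* if no $y\in\Omega$ satisfies $\mathcal V(y)\prec\mathcal V(x)$. It is *Pareto critical* if the directional derivatives satisfy $\max_i\mathcal V_i'(x;y-x)\ge0$ for all $y\in\Omega$. As is well known,

$$
x\text{ is weakly Pareto optimal}\iff x\text{ is Pareto critical}\iff\theta(x)=0. \tag{3}
$$

The first property implies the second because a short step along a direction with negative derivatives improves every objective. The second implies the third because $g_i'(x;y-x)\le g_i(y)-g_i(x)$. The third implies the first by (2).

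*Remark 1* In [9], criticality is written with arbitrary directions in $\mathbb{R}^n$. These must be understood as feasible directions, since otherwise the minimizer of $x$ over $[0,1]$ would not be critical. What the proof of [9, Theorem 1] establishes is $\theta(\bar x)=0$ at each limit point $\bar x$, in agreement with (3).

Finally, denote the linearization error by

$$
R(x,h):=\max_i\{f_i(x+h)-f_i(x)-\langle\nabla f_i(x),h\rangle\}.
$$

By convexity, $0\le R(x,h)\le\|h\|\max_i\|\nabla f_i(x+h)-\nabla f_i(x)\|$. The gradients are uniformly continuous on the compact set $\Omega$, so

$$
\lim_{s\downarrow0}\frac{R(x,s(y-x))}{s}=0\quad\text{uniformly in }x,y\in\Omega. \tag{4}
$$

## 3 Normalized Descent Search Directions

Fix $\beta\in(0,\frac12)$ and put $r:=1-2\beta\in(0,1)$. Let $\varepsilon>0$, and let $x,y\in\Omega$ satisfy $t:=-\psi(x,y)>0$, so that $y\neq x$. The $\varepsilon$-normalized descent direction of [8,9] is

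$$
d:=\xi(y-x),\qquad \xi:=\min\Big\{1,\frac{t}{\varepsilon\|y-x\|^2}\Big\}. \tag{5}
$$

In particular, $\varepsilon\|d\|^2\le\xi t$. With $a_i:=\langle\nabla f_i(x),d\rangle+g_i(x+d)-g_i(x)$, we call $\lambda\in(0,1]$ *accepted* if

$$
\mathcal V_i(x+\lambda d)-\mathcal V_i(x)\le\lambda\beta\big(a_i-\varepsilon\|d\|^2\big)\quad\text{for all }i, \tag{6}
$$

and *rejected* otherwise.

**Lemma 1** *Let $\lambda\in(0,1]$ and $s:=\lambda\xi$, so that $\lambda d=s(y-x)$.*

**(a).** *If $\lambda$ is accepted, then $\mathcal V(x+\lambda d)\preceq\mathcal V(x)-\beta st\,e_m$.*

**(b).** *If $\lambda$ is rejected, then $R(x,s(y-x))>rst$.*

*Proof* Convexity of $g_i$ gives $a_i\le\xi\psi(x,y)=-\xi t\le-\varepsilon\|d\|^2$. Hence

$$
2a_i\ \le\ a_i-\varepsilon\|d\|^2\ \le\ a_i\ \le\ -\xi t.
$$

Inserting the upper bound in (6) proves (a). If $\lambda$ is rejected, the lower bound shows that, for some $i$,

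$$
2\beta\lambda a_i<\mathcal V_i(x+\lambda d)-\mathcal V_i(x)\le\lambda a_i+R(x,\lambda d),
$$

where the second inequality again uses convexity of $g_i$. Thus $R(x,\lambda d)>-r\lambda a_i\ge rst$. ∎

## 4 The Algorithm and Its Properties

The following is [9, Algorithm 1], with its two cases for the search direction merged into (5). The restriction on the size of $\varepsilon_0$ made there is not needed for the main theorem.

---

**Algorithm 1 (A-GCG)**

Choose $x_0\in\Omega$, $\varepsilon_0>0$, $\beta\in(0,\frac12)$, and parameters with $0<\sigma_{\min}\le\sigma_k\le1$ and $0<\alpha_{\min}\le\alpha_k$ for all $k$. For $k=0,1,\dots$:

**STEP 1.** Find $y_k\in\Omega$ with $\psi(x_k,y_k)\le\max\{\sigma_k\theta(x_k),-\alpha_k\}$. Put $t_k:=-\psi(x_k,y_k)$, and stop if $t_k=0$.

**STEP 2.** Define $\xi_k$ and $d_k$ by (5) with $(x,y,\varepsilon)=(x_k,y_k,\varepsilon_k)$.

**STEP 3.** Let $l_k$ be the least integer $j\ge1$ for which $r^j$ is accepted in (6), and put $\lambda_k:=r^{l_k}$.

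**STEP 4.** Put $x_{k+1}:=x_k+\lambda_kd_k$ and $\varepsilon_{k+1}:=\varepsilon_kr^{1-l_k}$.

---

Each step is well defined. A minimizer of $\psi(x_k,\cdot)$ over $\Omega$ is admissible in STEP 1, and every admissible $y_k$ satisfies

$$
t_k\ge\min\{\sigma_{\min}|\theta(x_k)|,\ \alpha_{\min}\}. \tag{7}
$$

STEP 3 terminates by Lemma 1(b) and (4). Writing $s_k:=\lambda_k\xi_k\in(0,1)$ for the step size, we have $x_{k+1}=x_k+s_k(y_k-x_k)\in\Omega$.

If the algorithm stops, then $\theta(x_k)=0$ by (7), so $x_k$ is Pareto critical. From now on we therefore consider an infinite run.

## 5 Convergence Analysis

We first prove the main theorem, under Assumption 1 alone.

**Theorem 1** *Let $\{x_k\}$ be generated by Algorithm 1. Then each of its limit points is weakly Pareto optimal, and hence Pareto critical, for (1).*

*Proof* Let $\bar x$ be a limit point. By Lemma 1(a), $\{\mathcal V(x_k)\}$ is decreasing, so lower semicontinuity gives $\mathcal V(\bar x)\preceq\mathcal V(x_k)$ for all $k$. Suppose that $\mathcal V(z)\preceq\mathcal V(\bar x)-\eta e_m$ for some $z\in\Omega$ and $\eta>0$. Then $\theta(x_k)\le-\eta$ by (2), and (7) yields

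$$
t_k\ge c:=\min\{\sigma_{\min}\eta,\ \alpha_{\min}\}>0\quad\text{for all }k.
$$

Summing Lemma 1(a) over $k$ gives $\beta c\sum_ks_k\le\mathcal V_1(x_0)-\mathcal V_1(\bar x)$. Hence $s_k\to0$.

If $l_k>1$, then $\lambda_k/r$ was rejected, and Lemma 1(b) gives $R(x_k,s(y_k-x_k))/s>rc$ for $s=s_k/r$. Since $s_k\to0$, (4) allows this for only finitely many $k$. Thus, from some index on, $l_k=1$ and $\varepsilon_k$ keeps a constant value $\varepsilon$. For these $k$,

$$
s_k=r\xi_k\ge r\min\Big\{1,\frac{c}{\varepsilon D^2}\Big\},
$$

which contradicts $s_k\to0$. So $\bar x$ is weakly Pareto optimal, and it is Pareto critical by (3). ∎

*Remark 2* The only properties of the update of $\varepsilon_k$ used above are that $\varepsilon_{k+1}>0$ and that $\varepsilon_{k+1}=\varepsilon_k$ when $l_k=1$. Theorem 1 therefore remains true if $\varepsilon_{k+1}$ is given an arbitrary positive value whenever the line search backtracks.

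The proof of the main theorem is now complete. The rest of this section shows that Lemma 1 also gives the quantitative results of [9], under the hypotheses made there.

**Assumption 2**

**(B1)** Each $\nabla f_i$ is $L$-Lipschitz, each $g_i$ is $L_G$-Lipschitz on $\Omega$, and $2\varepsilon_0<L$.

**(B2)** $\sigma_k\theta(x_k)\ge-\alpha_k$ for all $k$.

Under (B1), the descent lemma [3, Proposition A.24] states that $R(x,h)\le\frac L2\|h\|^2$. By compactness, we can choose $\delta,\rho>0$ with $\|y_k-x_k\|\le\delta$ and $\|\nabla f_i(x_k)\|\le\rho$ for all $i$ and $k$. We use the same constants as [9]:

$$
\bar\varepsilon:=\frac{L}{2r},\qquad \gamma:=\frac{2\varepsilon_0r^2}{L},\qquad \varpi:=\gamma\min\Big\{\frac1{\delta(\rho+L_G)},\frac1{\bar\varepsilon\delta^2}\Big\}.
$$

We also put $\kappa:=\varpi\beta\sigma_{\min}^2$.

**Lemma 2** *Under Assumption 1 and (B1), $s_k\ge\varpi t_k$ for all $k$.*

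*Proof* If $l_k=1$, then $\varepsilon_{k+1}=\varepsilon_k$. Otherwise $\lambda:=r^{l_k-1}$ was rejected, and Lemma 1(b) gives

$$
r\lambda\varepsilon_k\|d_k\|^2\le r\lambda\xi_kt_k<R(x_k,\lambda d_k)\le\tfrac L2\lambda^2\|d_k\|^2,
$$

so $\varepsilon_{k+1}=\varepsilon_k/\lambda<\bar\varepsilon$. By induction, $\varepsilon_0\le\varepsilon_k<\bar\varepsilon$ for all $k$. Hence $\lambda_k=r\varepsilon_k/\varepsilon_{k+1}\ge r\varepsilon_0/\bar\varepsilon=\gamma$, and $s_k\ge\gamma\min\{1,t_k/(\bar\varepsilon\delta^2)\}$. The claim follows because $t_k\le\delta(\rho+L_G)$ by the definition of $\psi$. ∎

The rate is measured by the merit function of Tanabe, Fukuda, and Yamashita [13],

$$
u_0(x):=\sup_{y\in\Omega}\min_i\{\mathcal V_i(x)-\mathcal V_i(y)\}\ \ge0.
$$

The next statement contains [9, Theorems 2 and 3].

**Theorem 2** *Under Assumptions 1 and 2, the iterates of Algorithm 1 have the following properties.*

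**(a).** *$\sigma_{\min}u_0(x_k)\le\sigma_{\min}|\theta(x_k)|\le t_k$ for all $k$, and $t_k\to0$.*

**(b).** *$u_0(x_{k+1})\le q_ku_0(x_k)$ for all $k$, with $q_k\in(\frac12,1)$ and $q_k\to1$.*

**(c).** *$u_0(x_k)<1/(\kappa k)$ for all $k\ge1$.*

*Proof* The two inequalities in (a) follow from (2) and from STEP 1 with (B2), respectively. In particular, $\varphi_k:=u_0(x_k)$ is finite. By Lemmas 1(a) and 2, iteration $k$ lowers every $\mathcal V_i$ by at least $\beta\varpi t_k^2$. Therefore

$$
0\le\varphi_{k+1}\le\varphi_k-\beta\varpi t_k^2. \tag{8}
$$

It follows that $\varphi_k>0$ for all $k$ and that $t_k\to0$.

For (b), insert $t_k^2\ge\sigma_{\min}t_k\varphi_k$ in (8) and take $q_k:=1-\beta\sigma_{\min}\varpi t_k$. This tends to $1$, and it lies in $(\frac12,1)$ because $0<\varpi t_k\le s_k<1$.

For (c), we use the standard reciprocal argument (cf. [12, Chapter 2, Lemma 6]). By (a) and (8), $\varphi_k-\varphi_{k+1}\ge\kappa\varphi_k^2\ge\kappa\varphi_k\varphi_{k+1}$. Thus $1/\varphi_{k+1}\ge1/\varphi_k+\kappa$, and so $1/\varphi_k>\kappa k$. ∎

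Following [9], we call $x\in\Omega$ a *$\mu$-approximate Pareto critical point* if $\theta(x)\ge-\mu$.

**Corollary 1** *Let Assumptions 1 and 2 hold, let $\mu>0$, and let $x_N$ be the first iterate that is a $\mu$-approximate Pareto critical point. Then*

$$
N\le\min\Big\{\frac{u_0(x_0)}{\kappa\mu^2},\ 1+\frac{2}{\kappa\mu}\Big\}.
$$

*Proof* By Theorem 2(a), $N$ is finite and $t_k>\sigma_{\min}\mu$ for $k<N$. Summing (8) over $j\le k<N$ gives

$$
(N-j)\kappa\mu^2\le u_0(x_j)\quad\text{for }0\le j\le N.
$$

The choice $j=0$ gives the first bound. Now let $j=\lceil1/(\kappa\mu)\rceil$. If $N<j$, the second bound is clear. Otherwise $u_0(x_j)<\mu$ by Theorem 2(c), so $N<j+1/(\kappa\mu)<1+2/(\kappa\mu)$. ∎

*Remark 3* Since $u_0(x_0)\le\max_i\mathcal V_i(x_0)-\min_i\inf_\Omega\mathcal V_i$, the first bound implies that of [9, Corollary 1]. The second improves its order to $O(1/\mu)$. Summing only over the later iterations is a known technique for the Frank–Wolfe gap [11], and corresponding bounds for other multiobjective step size rules appear in [4].

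## Conclusion

The convergence of **A-GCG** follows from one lemma on its acceptance test and the fact that its adaptive parameter changes only after a rejected step. Lipschitz constants enter only in the rates. There the same lemma recovers the estimates of [9] and gives an $O(1/\mu)$ complexity bound. The proof uses convexity of the smooth terms through (2), and we make no claim about the nonconvex case.
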